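# Integrality and Unboundedness in Multilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Meyer's theorem, a feasible rational mixed-integer linear program is unbounded exactly when its linear relaxation is. We study the effect of integrality on unboundedness in optimistic multilevel problems with a fixed number $k$ of levels. Deciding unboundedness of a linear trilevel problem is known to be $\Sigma_2^p$-complete. We show that a single unbounded integer variable makes it NEXP-complete, even without linking constraints. More generally, let $k\ge3$, number the levels from the bottom, and let $j<k$ be the lowest level that may have integer variables. Then the problem is complete for level $k-\max\{j,2\}$ of the weak exponential hierarchy, and one integer variable is as hard as any number of them.

We then determine where Meyer's theorem fails for problems without linking constraints whose lower levels attain their finite optimal values. It holds for min–max hierarchies of any depth. It also holds for two levels, where unboundedness is therefore NP-complete in both the optimistic and the pessimistic formulation. With three levels, it holds for all but at most one member of a natural one-parameter family of objectives. From four levels on, it fails on open sets of objectives, on which the problem remains NEXP-hard.

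**Keywords:** Computational Complexity, Unboundedness, Multilevel Optimization, Mixed-integer Optimization, Exponential Hierarchy

## 1 Introduction

Multilevel optimization models a sequence of decision makers, each of whom anticipates the optimal reactions of those who act later. We consider $k$ levels, numbered from the last follower (level 1) to the leader (level $k$).

The variables are $x=(x^1,\dots,x^k)\in\mathbb R^N$, and we write $x^{>\ell}=(x^{\ell+1},\dots,x^k)$. Level $\ell$ controls the possibly empty block $x^\ell$. It has a rational polyhedron $C^\ell\subseteq\mathbb R^N$, a rational objective $f_\ell$, and a set $I^\ell$ of indices of its own variables that must be integer. Starting from $S_0=\mathbb R^N$, its feasible and optimal sets are

$$
\begin{aligned}
F_\ell&=\{x\in S_{\ell-1}\cap C^\ell:\ x_i\in\mathbb Z\ \ \forall i\in I^\ell\},\\
S_\ell&=F_\ell\setminus\{x:\ \exists \tilde x\in F_\ell,\ \ \tilde x^{>\ell}=x^{>\ell},\ \ f_\ell^\top \tilde x<f_\ell^\top x\}.
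\end{aligned}\tag{1}
$$

The optimistic mixed-integer $k$-level problem is

$$\inf\{f_k^\top x:\ x\in F_k\},\tag{MI-KLP}$$

and it is *unbounded* if this infimum is $-\infty$. A constraint of level $\ell$ is *linking* if it involves a variable of a lower level. The *continuous counterpart* of (MI-KLP) is the $k$-level problem obtained by dropping all integrality requirements.

We denote by $P=\bigcap_\ell C^\ell$ the polyhedron of the high-point relaxation, and by $Q$ the set of its points that satisfy all integrality requirements. Finite optimal values need not be attained in the mixed-integer setting [1]. We call the problem *well-posed* if, for all $x\in Q$ and $\ell<k$, the problem of level $\ell$ with parameter $x^{>\ell}$ has an optimal solution whenever it is feasible and bounded.

### 1.1 Motivation

For a single level, two classical results limit the effect of integrality. Meyer [2] showed that a feasible problem is unbounded if and only if its continuous counterpart is. Lenstra [3] showed that a fixed number of integer variables preserves polynomial solvability.

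For two levels, the tests in [4, 5] treat unboundedness that originates in the lower level. The general question was raised by Rodrigues, Carvalho, Anjos and Sugishita [6], who built on the work of Jeroslow [7]. They proved that deciding unboundedness is NP-complete for linear bilevel problems, $\Sigma^p_{k-1}$-hard for linear $k$-level problems, and $\Sigma_k^p$-hard for mixed-integer ones. Sugishita and Carvalho [8] proved the matching upper bound in the linear case. They also discuss mixed-binary problems there, and study integer bilevel problems in [9].

These results suggest that integrality costs one level of the polynomial hierarchy. However, the reductions in [6] use only binary variables, and they use linking constraints to turn feasibility into unboundedness. They leave open the effect of an integer variable that can itself tend to infinity.

Related results in logic point in both directions. Quantified integer programming with a fixed number of alternations stays in the polynomial hierarchy [10]. In contrast, Haase [11] showed that Presburger arithmetic with $h+1$ quantifier blocks is complete for level $h$ of the weak exponential hierarchy. His reduction uses a number of integer variables that grows with the input.

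### 1.2 Contributions

In Section 2, we determine the complexity of unboundedness for every fixed $k$ and every position of the lowest integer variable. For $k\ge3$, one integer variable below the leader suffices to reach the exponential hierarchy. Since $\mathrm{NP}\ne\mathrm{NEXP}$, the trilevel problem with one integer variable is unconditionally outside NP. We also show that its certificates of unboundedness can require exponentially many digits.

In Section 3, we study Meyer's theorem for well-posed problems without linking constraints. We prove it for two levels and for min–max hierarchies, prove a generic version for three levels, and rule out a generic version for four or more. Section 4 concludes.

We use several existing ideas. The encoding of truth tables by residues modulo blocks of primes is from [11], and the enforcement of a binary choice by a lower level is from [12]. The upper bound uses proximity [13], the separation of integer and fractional parts [14], and affine witnesses as in [15]. The main new ingredient is a game whose players choose arbitrary real numbers and may object to each other's moves. Every play of this game can be judged with one integrality test.

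## 2 Computational Complexity of Checking Unboundedness

### 2.1 Decision Problem

**Unbounded-MI$(k,j)$:**
INSTANCE: Rational data for (MI-KLP) with $I^1=\dots=I^{j-1}=\emptyset$.
QUESTION: Is (MI-KLP) unbounded?

The class $\Sigma_h^{\rm EXP}$ is level $h$ of the weak exponential hierarchy. It consists of the languages decided by alternating Turing machines in time $2^{\mathrm{poly}(L)}$ with $h$ quantifier blocks, the first being existential. Here $L$ is the input length. In particular, $\Sigma_1^{\rm EXP}=\mathrm{NEXP}$.

**Theorem 1** *Fix $k\ge3$ and $1\le j\le k-1$, and let $h=k-\max\{j,2\}$. Then Unbounded-MI$(k,j)$ is $\Sigma_h^{\rm EXP}$-complete under polynomial-time many-one reductions. It remains hard for feasible, well-posed instances without linking constraints that have exactly one integer variable, at level $j$, and in which the leader controls a single variable.*

We prove inclusion in Theorem 5 and hardness in Theorem 9. Throughout this section, $J=\max\{j,2\}$.

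### 2.2 Inclusion in $\Sigma_h^{\rm EXP}$

We scale all data to integers. *Size* means binary length, and *exponential* means $2^{\mathrm{poly}(L)}$, where the polynomial may depend on $k$. Unmarked norms are maximum norms, and $d_H$ is the corresponding Hausdorff distance.

#### 2.2.1 Auxiliary Results

The first lemma is the mixed-integer form of results of Cook, Gerards, Schrijver and Tardos [13]. We recall their argument.

**Lemma 2** *Let $D$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Delta\ge1$ in absolute value. For real $r$, let $Y(r)=\{y:Dy\le r\}$, and let $Y_I(r)$ be its subset with $y_i\in\mathbb Z$ for $i\in I$. Let $Y^*(r)$ and $Y_I^*(r)$ be the sets of minimizers of $f^\top y$ over these two sets.*

*(a) If $y\in Y_I(r)$ is not optimal, then $Y_I(r)$ contains a better point within distance $n\Delta$ of $y$.*

*(b) If $Y_I(r)\neq\emptyset$, then either both problems are unbounded, or both have optimal solutions and $d_H(Y^*(r),Y_I^*(r))\le n\Delta$. Which case occurs does not depend on $r$.*

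*(c) We have $d_H(Y^*(r),Y^*(r'))\le n\Delta\|r-r'\|$ whenever both sets are nonempty.*

*Proof* Part (c) is [16, Theorem 10.5].

Let $y,y'\in Y(r)$. Consider the cone of vectors $g$ with $D_ig\ge0$ for the rows with $D_i(y'-y)\ge0$, and $D_ig\le0$ for the other rows. It is generated by integer vectors of norm at most $\Delta$. Hence $y'-y=\sum_{a=1}^n\lambda_ag_a$ for such vectors $g_a$ and some $\lambda\ge0$. Moreover, $y+\sum_a\lambda'_ag_a\in Y(r)$ whenever $0\le\lambda'\le\lambda$. Put $g=\sum_a\lfloor\lambda_a\rfloor g_a$. Then $y+g$ and $y'-g$ lie in $Y(r)$, and $\|y'-y-g\|\le n\Delta$.

For (a), let $y'\in Y_I(r)$ be better than $y$. If $f^\top g_a<0$ for some $a$ with $\lambda_a\ge1$, take $y+g_a$. Otherwise take $y'-g$.

For (b), if the linear program is unbounded, it has an integer improving recession direction, which does not depend on $r$. Otherwise, take $y'\in Y^*(r)$ and $y\in Y_I(r)$. Optimality of $y'$ gives $f^\top g\le0$. Thus $y+g\in Y_I(r)$ is at least as good as $y$ and lies within $n\Delta$ of $y'$. By compactness, $Y_I^*(r)\ne\emptyset$. If $y$ is optimal, then $f^\top g=0$, so $y+g\in Y_I^*(r)$ and $y'-g\in Y^*(r)$. This gives the distance bound. □

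We also use two standard facts about systems of weak and strict linear inequalities in $N$ variables with coefficients of size at most $\varphi$. Their bounds do not depend on the number of inequalities.

**(F1)** Every coordinate projection of the real solution set is described by such a system with coefficients of size $\mathrm{poly}(N,\varphi)$ [8, Lemma 7].

**(F2)** If the system has a mixed-integer solution, it has one of size $\mathrm{poly}(N,\varphi)$. If an objective with coefficients of size at most $\varphi$ is bounded below on these solutions, it is bounded below by $-2^{\mathrm{poly}(N,\varphi)}$ [16, Chapters 10 and 17].

For the first assertion of (F2), strict inequalities are handled by maximizing a common slack in $[0,1]$. The second assertion holds because the closure of the real solution set has no improving recession direction: such a direction could be taken integer.

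An *$H$-cell* is a nonempty set obtained by prescribing the signs of all functions $\alpha^\top x-\beta$ with $\alpha,\beta$ integer and $\|\alpha\|,|\beta|\le H$. We call a set *simple* if it is a union of $H$-cells for some $H$ of polynomial size.

These cells are the faces of an arrangement of exponentially many hyperplanes in polynomial dimension, so they can be listed in exponential time. By (F1), a fixed number of Boolean operations and projections preserves simplicity. The resulting list of cells can be computed in exponential time by linear programming.

**Lemma 3** *A simple set $\hat S$ with $S_{J-1}=\{x\in\hat S:x_i\in\mathbb Z\ \forall i\in I^1\}$ can be computed in exponential time.*

*Proof* If $j\ge2$, the levels below $J$ are continuous, and we apply (1) $J-1$ times.

Let $j=1$, and let $\Delta$ bound the subdeterminants of the constraint matrix of level 1. By Lemma 2(a), for $x\in F_1$ the condition $\tilde x\in F_1$ in (1) can be replaced by

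$$\tilde x\in C^1,\qquad \tilde x_i-x_i\in\{-N\Delta,\dots,N\Delta\}\quad\forall i\in I^1.$$

This condition defines a simple set of pairs $(x,\tilde x)$. One projection and one complementation give $\hat S$. □

#### 2.2.2 Periodic Structure of the Feasible Sets

Write $x=\lfloor x\rfloor+\{x\}$ componentwise. For positive integers $H$ and $\mu$, we call $x$ and $x'$ *$(H,\mu)$-equivalent* if:

1. $\{x\}$ and $\{x'\}$ lie in the same $H$-cell;
2. $\lfloor x\rfloor\equiv\lfloor x'\rfloor\pmod\mu$;
3. $\alpha^\top\lfloor x\rfloor-\beta$ and $\alpha^\top\lfloor x'\rfloor-\beta$ have the same sign for all integer $\alpha,\beta$ with $\|\alpha\|\le H$ and $|\beta|\le\mu$.

We call a set *regular* if it is a union of equivalence classes for some $H$ of polynomial size and some $\mu$ of exponential size.

The set $\{x:x_i\in\mathbb Z\}$ is regular. So is every simple set, since an $H$-cell is a union of $(NH,(N+1)H)$-classes. Regularity is preserved by Boolean operations and by adding free coordinates.

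**Lemma 4** *A coordinate projection of a regular set is regular.*

*Proof* Let the set have parameters $(H,\mu)$ and lie in $\mathbb R^N$. We find $H'$ of polynomial size and $\mu'$ of exponential size with the following property. For every point $(u,y)$ and every $u'$ that is $(H',\mu')$-equivalent to $u$, some $(u',y')$ is $(H,\mu)$-equivalent to $(u,y)$.

The fractional and integer parts of $y'$ can be chosen separately. The $H$-cell of $(\{u\},\{y\})$ lies in $[0,1)^N$. By (F1), its projection is a union of $H'$-cells for suitable $H'$, and so contains $\{u'\}$. This provides $\{y'\}$.

We may now assume that $u,u',y$ are integer. On integer points, the sign conditions in item 3 that hold at $(u,y)$ form an integer system

$$Ay\le Bu+b.$$

The entries of $A$ and $B$ are bounded by $H$, and those of $b$ by $\mu+1$. Let $\Delta=N!H^N$.

For the given $u$, the real solution set $Y$ of this system lies in an orthant. It therefore has a vertex $y_T(u)=A_T^{-1}(B_Tu+b_T)$, where $T$ is a set of rows. Apply Lemma 2(b) with zero objective to $(Y-y)/\mu$, which contains the origin. We obtain $y_1\in Y$ with $y_1\equiv y\pmod \mu$ such that $g=y_1-y_T(u)$ has norm at most $\mu N\Delta$. Put

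$$y'=y_T(u')+g.$$

If $\mu\cdot\Delta!$ divides $\mu'$, then $y'-y_1=A_T^{-1}B_T(u'-u)$ is an integer vector divisible by $\mu$. Hence $y'\equiv y\pmod\mu$.

It remains to verify that $A(y_T(u')+g)\le Bu'+b$. After multiplication by $|\det A_T|$, this is an integer system in $u'$ with coefficients of polynomial size and constants of exponential size. It holds at $u$. It therefore holds at $u'$, once $H'$ and $\mu'$ exceed uniform bounds on these coefficients and constants. Finally, $\Delta!$ has exponential size, so $\mu'$ can be chosen of exponential size. □

**Theorem 5** *For $k,j,h$ as in Theorem 1, Unbounded-MI$(k,j)$ belongs to $\Sigma_h^{\rm EXP}$.*

*Proof* By (1) and Lemma 4, every $F_\ell$ is regular. Each of its finitely many classes is described by a mixed-integer system with $O(N)$ variables and coefficients of exponential size. Thus (F2) has two consequences.

First, there is a computable number $\Lambda$ of exponential size such that the problem is unbounded if and only if some $x\in F_k$ satisfies $f_k^\top x<-\Lambda$. This $x$ can be chosen of exponential size. Second, if $x$ is rational of exponential size, the witness $\tilde x$ in (1) can also be chosen of exponential size.

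For such $x$, membership in $S_J$ can be decided in deterministic exponential time. Indeed, Lemma 3 allows us to test whether $x\in F_J$. To look for a better point $\tilde x$, we solve one mixed-integer program for each cell of $\hat S$, maximizing a common slack in $[0,1]$ for the strict inequalities. The matrix of this program has entries of polynomial size, since $x$ enters only its right-hand side. By Lemma 2(b), it suffices to solve the linear relaxation and then one linear program for each of the exponentially many nearby integer assignments.

By (1) and induction, membership in $S_{J+i}$ is decided in exponential time with $i$ quantifier blocks, the first being universal. We guess $x$, and check $f_k^\top x<-\Lambda$, the constraints and integrality requirements of level $k$, and $x\in S_{k-1}$. This takes $1+(k-1-J)=h$ blocks. □

The cases outside Theorem 1 stay in the polynomial hierarchy. We record them for completeness; compare [8, 9].

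**Proposition 6** *For $k\ge2$, Unbounded-MI$(k,k)$ is $\Sigma^p_{k-1}$-complete. Unbounded-MI$(2,1)$ is $\Sigma_2^p$-complete, and it is NP-complete if the follower has a fixed number of integer variables.*

*Proof* Hardness is shown in [6, Theorems 3, 6 and 10].

In these cases $J=k$, so by Lemma 3 the set $F_k$ consists of the mixed-integer points of a simple set. Hence $\Lambda$ and $x$ in the preceding proof can be chosen of polynomial size.

If $j=k$, the witnesses in (1) also have polynomial size. Membership in $S_1$ is then in P, and membership in $S_{k-1}$ is in $\Pi^p_{k-2}$. If $k=2$ and $j=1$, membership in $S_1$ is in coNP. It is in P for a fixed number of integer variables [3]. □

### 2.3 Hardness with One Integer Variable

We reduce from the following problem.

**Succinct $h$-QSAT:**
INSTANCE: A Boolean circuit that maps each string in $\{0,1\}^n$ to a clause with at most three literals over the variables $T_i(v)$, where $1\le i\le h$ and $0\le v<2^n$.
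QUESTION: Two players choose the truth tables $T_1,\dots,T_h$ in this order. *Prover* chooses $T_i$ if $h-i$ is even, and *Refuter* chooses it otherwise. Prover wins if all clauses are satisfied, and Refuter wins if not. Does the player who moves first have a winning strategy?

This problem is $\Sigma_h^{\rm EXP}$-complete. Hardness follows by applying the Cook–Levin construction to an exponential-time computation and placing the auxiliary variables in $T_h$; see [17, 18].

#### 2.3.1 A Game on Real Numbers

By Ingham's theorem [19], there is a constant $v_0$ such that $[w^3,(w+1)^3)$ contains a prime for every integer $w\ge v_0$. The *block* of the variable $T_i(v)$ is the set of primes in this interval for $w=v_0+i2^n+v$. Distinct variables have disjoint blocks. Put

$$R=\bigl(v_0+(h+1)2^n\bigr)^6,\qquad \delta=\frac1{8R^2}.$$

All primes in the blocks are smaller than $\sqrt R$.

A *code* of the table $T_i$ is an integer at least $R$ that, for every $v$, is congruent to $T_i(v)$ modulo every prime in the block of $T_i(v)$. By the Chinese remainder theorem, every table has arbitrarily large codes.

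A *test for $i$* is a number $\mu=\operatorname{lcm}(p,p')$, where $p$ and $p'$ are possibly equal primes in the block of one variable $T_i(v)$. Every test is smaller than $R$. A code of $T_i$ is congruent to 0 or 1 modulo every test for $i$. Conversely, an integer with this property has a common residue in $\{0,1\}$ on each such block, and so determines a table.

We now let the players choose real numbers $\xi_1,\dots,\xi_h\ge0$ in place of the tables. Let $\mathcal P$ be the set of Prover's moves. She may *object* to the preceding move by playing a test instead of a code. For $i\in\mathcal P\cup\{h+1\}$, the absence of an earlier objection is expressed by

$$\xi_{i'}\ge R-\tfrac12\qquad\forall i'\in\mathcal P,\ i'<i.\tag{N$_i$}$$

After the last move, Refuter makes one *claim*. This is a system of linear inequalities in $\xi$ and one integer $q\ge0$, of one of three types.

**(A) Prover's number is not an integer.** For $i\in\mathcal P$, the claim consists of (N$_i$) and

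$$|\xi_i+\tfrac12-q|\le\tfrac12-\delta.$$

**(B) Prover's objection is unfounded.** For $i\in\mathcal P$, an integer $0\le\mu<R$ and $r\in\{0,1\}$, the claim consists of (N$_i$) and $|\xi_i-\mu|\le\frac12$. If $i>1$ and $\mu$ is a test for $i-1$, it also contains

$$|\xi_{i-1}+\mu-r-\mu q|\le0.$$

**(C) A clause is false.** Take a clause. For each of its distinct variables $T_{i_a}(v_a)$, take a prime $p_a$ in its block and a residue $0\le r_a<p_a$, such that the values $\min\{r_a,1\}$ falsify the clause. The claim consists of (N$_{h+1}$) and

$$\Bigl|\sum_a\frac{\xi_{i_a}+p_a-r_a}{p_a}-q\Bigr|\le3\delta.$$

Multiply the inequalities of every claim by $1/\delta$, and those of type (C) also by $\prod_ap_a$. After padding with zero rows, each claim becomes a system $W\zeta\le0$, where $\zeta=(1,\xi,q)$ and $W$ is an integer matrix with $h+4$ rows and polynomial size. Let $\mathcal W$ be the set of these matrices, and define

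$$V(\xi)=\min\Bigl\{1,\ \min_{W\in\mathcal W,\ q\in\mathbb Z_{\ge0}}\|(W\zeta)^+\|\Bigr\}.$$

Thus $V(\xi)=0$ if some claim holds for some $q$. Also, $V(\xi)=1$ if every claim, for every $q$, has an inequality that fails by at least $\delta$ before scaling.

**Lemma 7** *Let Prover maximize $V(\xi)$ and Refuter minimize it.*

*(a) Every maximum and minimum in this game is attained.*

*(b) If Refuter wins the Boolean game, he can force $V(\xi)=0$. If Prover wins it, she can force $V(\xi)=1$. A winner who moves first can do so with arbitrarily large $\xi_1$.*

*Proof* (a) The function $V$ is a minimum of uniformly Lipschitz functions, so it is Lipschitz. Let $\Pi$ be the product of all primes in the blocks. We show that adding $\Pi$ to a coordinate $\xi_i\ge R+1$ does not change $V$.

A condition involving $q$ has the form $|\alpha(\xi)-\gamma q|\le\beta$ with $\alpha(\xi)\ge0$ and $\gamma>0$. The best integer $q$ for it is nonnegative, and adding $\Pi$ to $\xi_i$ changes $\alpha(\xi)$ by a multiple of $\gamma$. Every other inequality involving $\xi_i$ either holds throughout $\xi_i\ge R+1$, or fails there by at least 1.

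The Lipschitz property and this periodicity pass to all value functions of the game. Each move can therefore be restricted to $[0,R+1+\Pi]$, where the optimum is attained.

(b) *Suppose that Refuter wins.* He rounds each number of Prover to a nearest integer $n_i$. He reads $T_i(v)$ as $\min\{1,n_i\bmod p\}$, where $p$ is the least prime in the block. He always plays a code of the table prescribed by his winning strategy.

Suppose that some number of Prover is at distance at least $\delta$ from every integer greater than or equal to $R$. Let $\xi_i$ be the first such number, so that (N$_i$) holds. If $\xi_i$ is at distance at least $\delta$ from $\mathbb Z$, a claim (A) holds. Otherwise, its nearest integer $\mu$ is smaller than $R$. Then a claim (B) holds, because $\xi_{i-1}$ is a code when $i>1$.

If there is no such number, then (N$_{h+1}$) holds and some clause is false. Take the least primes in its blocks and the true residues of the rounded numbers. The sum in (C) is within $3\delta$ of a positive integer, so this claim holds.

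*Suppose that Prover wins.* At a move $i>1$, she checks whether $\xi_{i-1}$ is at distance at least $\delta$ from $\mu\mathbb Z+\{0,1\}$ for some test $\mu$ for $i-1$. If so, she objects by playing $\xi_i=\mu$, and plays 0 afterwards. If not, $\xi_{i-1}$ is within $\delta$ of an integer that determines a table. In that case, and also when $i=1$, she plays a code of the table prescribed by her winning strategy.

All her numbers are integers, so every claim (A) fails by at least $\delta$. There are two cases for the other claims.

- *She objects at move $i_0$ with the test $\mu$.* The claims (B) with this move and this test fail by at least $\delta$. The other claims (B) with $i\le i_0$ fail by at least $\frac12$ in their condition on $\xi_i$. The claims (B) with $i>i_0$ and all claims (C) fail by at least $\frac12$, since $\xi_{i_0}\le R-1$.

- *She never objects.* Every claim (B) fails by at least $\frac12$. Since she moves last, every $\xi_i$ is within $\delta$ of an integer $n_i$ that determines a table, and these tables satisfy all clauses. In any claim (C), we therefore have $n_{i_a}\not\equiv r_a\pmod{p_a}$ for some $a$. As the primes are distinct, $\sum_a(n_{i_a}+p_a-r_a)/p_a$ is not an integer. Its distance from $\mathbb Z$ is at least $1/\prod_ap_a\ge8\delta$. Hence the claim fails by at least $8\delta-3\delta-3\delta\ge\delta$.

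In both strategies, a first move can be any code of a winning first table. □

#### 2.3.2 Selecting a Claim with Continuous Variables

A claim has a description of polynomial size. For type (B) with $\mu>0$, we include the prime factorization of $\mu$ in this description. Since primality is in P [20], a polynomial-size circuit can check a description and output the binary digits of the positive and negative parts of $W$.

Express the gates of this circuit by linear inequalities. We obtain, in polynomial time, an integer system $Ew\le e$ and integer matrices $W_1,\dots,W_m$ such that

$$\mathcal W=\Bigl\{\sum_{b=1}^m w_bW_b:\ w\in\{0,1\}^m,\ Ew\le e\Bigr\}.$$

Let $M\ge1$ bound the absolute values of the entries of $E$ and of all $W_b$.

We introduce a scalar $\sigma$ and continuous vectors $\zeta_b\in\mathbb R^{h+2}$, which are intended to equal $w_b\zeta$. From now on, $w_b$ denotes the first coordinate of $\zeta_b$. We impose

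$$q\ge0,\quad\sigma\ge0,\quad 0\le\zeta_b\le\zeta\ \ \forall b,\quad \sum_bW_b\zeta_b\le\sigma\mathbf 1,\quad Ew-e\le\sigma\mathbf 1.\tag{2}$$

This system is linear, and it is feasible for every $\xi\ge0$. Define

$$G=\sigma+M\sum_b\min\{\mathbf 1^\top\zeta_b,\ \mathbf 1^\top(\zeta-\zeta_b)\}.$$

**Lemma 8** *For every $\xi\ge0$, the minimum of $\min\{1,G\}$ subject to (2) and $q\in\mathbb Z$ is attained and equals $V(\xi)$. The same holds for continuous $q$ if $mM\operatorname{dist}(q,\mathbb Z)$ is added to $G$.*

*Proof* Given $W=\sum_bw_bW_b\in\mathcal W$ and an integer $q\ge0$, take $\zeta_b=w_b\zeta$ and $\sigma=\|(W\zeta)^+\|$. Then $G=\sigma$, so the value $V(\xi)$ is achieved.

Conversely, take a solution with $G<1$. Replace each $\zeta_b$ by whichever of $0$ and $\zeta$ is closer in the 1-norm, and write the result as $w_b'\zeta$. Each left-hand side in the last two constraints of (2) changes by at most $G-\sigma$. Thus $Ew'-e\le G\mathbf 1$, and integrality gives $Ew'\le e$. Hence $W=\sum_bw'_bW_b$ lies in $\mathcal W$ and satisfies $W\zeta\le G\mathbf 1$. It follows that $V(\xi)\le G$.

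For continuous $q$, we then also round $q$. This changes each entry of $W\zeta$ by at most $mM\operatorname{dist}(q,\mathbb Z)$. □

#### 2.3.3 The Reduction

**Theorem 9** *The hardness assertion of Theorem 1 holds.*

*Proof* We first build a problem in which every level minimizes or maximizes one variable $s$.

- Levels $k,\dots,J+1$ choose $\xi_1,\dots,\xi_h\ge0$, respectively. Prover's levels maximize $s$, and Refuter's levels minimize it.
- Level $J$ chooses $q,\sigma,\zeta_1,\dots,\zeta_m$ subject to (2), and minimizes $s$.
- Levels $J-1,\dots,2$ have no variables and minimize $s$.
- Level 1 chooses $s,z_1,\dots,z_m$ and maximizes $s$ subject to

$$z_b\le\mathbf 1^\top\zeta_b,\qquad z_b\le\mathbf 1^\top(\zeta-\zeta_b)\qquad\forall b,\tag{3}$$

$$s\le1,\qquad s\le\sigma+M\sum_bz_b.\tag{4}$$

If $j\ge2$, the only integer variable is $q$.

If $j=1$, we let $q$ be continuous and give level 1 two more variables, $q'\in\mathbb Z$ and $z_*$, with $z_*\le q-q'$ and $z_*\le q'+1-q$. We add $mMz_*$ to the right-hand side of the second inequality in (4). The largest feasible $z_*$ is $\operatorname{dist}(q,\mathbb Z)$, and we use the second version of $G$ from Lemma 8.

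In both cases, level 1 returns $s=\min\{1,G\}$. By Lemma 8, level $J$ returns $s=V(\xi)$. The levels above it therefore play the game of Lemma 7.

We now turn the outcome of this game into unboundedness. Let $\pi=s$ if Prover moves first, and $\pi=1-s$ otherwise. Then level $k-1$ minimizes $\pi$. Denote its optimal value by $\pi^*(\xi_1)$. We make three changes.

- Level 1 receives a variable $z_0$ and maximizes $2s+z_0$, subject also to
$$z_0\le\pi+\eta,\qquad z_0\le\tfrac12+\xi_1-\eta.$$
- Level $k-1$ receives the variable $\eta\in[0,\xi_1]$ and minimizes $z_0$.
- The leader minimizes $-\eta$.

Decreasing $s$ allows $z_0$ to increase by at most the same amount. So level 1 still returns $s=\min\{1,G\}$, together with

$$z_0=\min\{\pi+\eta,\ \tfrac12+\xi_1-\eta\}.$$

The value of $s$ produced by the levels below $k-1$ does not depend on $\eta$. Level $k-1$ therefore attains the optimal value $\min\{\pi^*(\xi_1),\frac12\}$. Its optimal solutions satisfy

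$$\eta=0\ \text{ if }\pi^*(\xi_1)<\tfrac12,\qquad \eta=\xi_1\ \text{ if }\pi^*(\xi_1)>\tfrac12,\tag{5}$$

and $\eta\in\{0,\xi_1\}$ in case of equality. The problem is feasible and well-posed, and it has no linking constraints. We show that it is unbounded if and only if Succinct $h$-QSAT has answer YES.

*Proof of if.* By Lemma 7(b), $\pi^*(\xi_1)=1$ for arbitrarily large $\xi_1$. By (5), the objective value at such a point is $-\xi_1$.

*Proof of only if.* For a NO instance, Lemma 7(b) gives $\pi^*(\xi_1)=0$ for every $\xi_1$. By (5), every feasible point has objective value 0. □

In [6], a certificate of unboundedness consists of a feasible point $x$ and an improving direction $\Delta x$. With integer variables, we require $x+t\Delta x$ to be feasible only for $t=0,1,2,\dots$. Even this weaker certificate can be exponentially long.

**Corollary 10** *There are unbounded trilevel problems of size $\mathrm{poly}(n)$, with one integer variable and no linking constraints, for which every certificate $(x,\Delta x)$ has an entry of absolute value at least $2^{2^n-2}$.*

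*Proof* Apply the reduction with $k=3$ to the clauses $\neg T_1(v)$, $0\le v<2^n$. The point $x+\Delta x$ has $\eta>0$. Hence $\eta=\xi_1$ and $V(\xi_1)\ge\frac12$ there, so no claim holds.

By (A) and (B), $\xi_1$ is within $\delta$ of an integer at least $R$. By (C), this integer is divisible by all the primes in the blocks, of which there are at least $2^n$. Thus $\eta\ge2^{2^n}-1$. □

## 3 Dropping Integrality

We now ask when the continuous counterpart decides unboundedness. With linking constraints, it can fail to do so already for two levels.

**Example 1** Let the leader minimize a free variable subject to $y=0$, where $y\in\arg\max\{\tilde y:2\tilde y\le1,\ \tilde y\in\mathbb Z\}$. This problem is unbounded, whereas its continuous counterpart is infeasible.

For the rest of this section, there are no linking constraints. A constraint of level $\ell$ then involves only parameters of the levels below it. We may therefore move all constraints to level 1 without changing $F_k$, and assume that $C^1=P$.

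Let $\Gamma=S_1\cap Q$, and let $\bar\Gamma$ be the set $S_1$ of the continuous counterpart, which is a finite union of faces of $P$. For a set $A$ and a value $u$ of $x^{>\ell}$, write $A(u)=\{x\in A:x^{>\ell}=u\}$. For $\ell=k$, this is $A$ itself.

Suppose that $Q\ne\emptyset$. If level 1 is unbounded, then by Lemma 2(b) both multilevel problems are infeasible. Otherwise, $\Gamma(u)\neq\emptyset$ exactly when $Q(u)\ne\emptyset$, and $\bar\Gamma(u)\ne\emptyset$ exactly when $P(u)\ne\emptyset$.

**Lemma 11** *There is a constant $\kappa$, depending on the instance, such that for every level $\ell$,*

$$d_H(\bar\Gamma(u),\bar\Gamma(u'))\le\kappa\|u-u'\|,\qquad d_H(\Gamma(u),\bar\Gamma(u))\le\kappa,$$

*whenever the sets involved are nonempty.*

*Proof* For $\ell=1$, this is Lemma 2(b) and (c). With zero objective, the same lemma gives bounds of this form on $d_H(P(u),P(u'))$ and $d_H(Q(u),P(u))$ for every $\ell$.

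Given $x\in\bar\Gamma(u)$, choose a nearby point $x'$ in $P(u')$, respectively in $Q(u)$. The case $\ell=1$ provides a point near $x$ in $\bar\Gamma(x'^{>1})\subseteq\bar\Gamma(u')$, respectively in $\Gamma(x'^{>1})\subseteq\Gamma(u)$. Given $x\in\Gamma(u)$, it provides a nearby point in $\bar\Gamma(x^{>1})\subseteq\bar\Gamma(u)$. □

### 3.1 Bilevel and Min–Max Problems

**Theorem 12** *Consider a well-posed problem without linking constraints in which $k\ge2$ and $f_\ell\in\{f_k,-f_k\}$ for $2\le\ell\le k$. The objective $f_1$ is arbitrary. This problem is unbounded if and only if $Q\ne\emptyset$ and its continuous counterpart is unbounded.*

*Proof* By the discussion above, we may assume that $\Gamma\ne\emptyset$. Let $\operatorname{opt}_\ell$ denote $\inf$ if $f_\ell=f_k$, and $\sup$ otherwise. Define functions on $\Gamma$ by

$$v_1(x)=f_k^\top x,\qquad v_\ell(x)=\operatorname{opt}_\ell\{v_{\ell-1}(x'):x'\in\Gamma(x^{>\ell})\}.$$

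Define $\bar v_\ell$ on $\bar\Gamma$ in the same way. Consider the following property of a level $\ell$: both functions are finite, $\bar v_\ell$ is Lipschitz and piecewise linear, and for some constant $K_\ell$,

$$|v_\ell(x)-\bar v_\ell(\bar x)|\le K_\ell(1+\|x-\bar x\|)\qquad\forall x\in\Gamma,\ \bar x\in\bar\Gamma.$$

This property holds for level 1. Suppose that it holds for level $\ell-1$. By Lemma 11,

$$d_H\bigl(\Gamma(x^{>\ell}),\bar\Gamma(\bar x^{>\ell})\bigr)\le\kappa(1+\|x-\bar x\|).$$

Together with the Lipschitz bound of that lemma, this leaves two possibilities. Either $v_\ell$ and $\bar v_\ell$ are both infinite everywhere, or the property holds for level $\ell$.

As long as the preceding functions are finite, $v_\ell$ and $\bar v_\ell$ are the optimal values of level $\ell\ge2$ in the two problems, measured by $f_k$. This follows by induction, because finite optimal values below the leader are attained. For the mixed-integer problem, attainment is the assumption of well-posedness. For its counterpart, a continuous piecewise linear function is being optimized over a finite union of polyhedra.

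If the functions become infinite at a level $\ell<k$, both problems are infeasible. Otherwise, their optimal values $v_k$ and $\bar v_k$ are both finite or both $-\infty$. □

The *pessimistic* bilevel problem minimizes, over the leader's decisions that admit an optimal response, the worst objective value among those responses.

**Corollary 13** *Without linking constraints, deciding unboundedness of a mixed-integer bilevel problem is NP-complete, in both the optimistic and the pessimistic formulation.*

*Proof* Hardness holds already for continuous problems [6, Theorem 3 and Corollary 4].

The pessimistic formulation is a trilevel problem whose middle level has no variables and opposes the leader. Both formulations are well-posed by Lemma 2(b), so Theorem 12 applies. The condition $Q\ne\emptyset$ is in NP, and so is unboundedness in the continuous optimistic case [6].

For the continuous pessimistic case, let $D$ be the matrix of the follower's variables. Let $f$ and $d$ be the follower's and the leader's costs on these variables. Call a row set $T$ *good* if $0$ lexicographically minimizes $(f^\top g,-d^\top g)$ over $\{g:D_Tg\le0\}$. A point of $P$ is a pessimistic response exactly when the rows of some good set are tight at it. We guess $T$, and verify by linear programming that it is good and that the leader's objective is unbounded on the corresponding face. □

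Thus the linking constraints in the $\Sigma_2^p$-hardness proof of [6] cannot be removed unless $\mathrm{NP}=\Sigma_2^p$.

For $k\ge3$, Theorem 12 and [8] reduce unboundedness of well-posed min–max problems without linking constraints to a problem in $\Sigma^p_{k-1}$. In contrast, comparing their optimal value with a threshold is $\Sigma_{k-2}^{\rm EXP}$-hard, by the first construction in the proof of Theorem 9.

### 3.2 Trilevel Problems

For general objectives, Theorem 12 fails with three levels.

**Example 2** The leader chooses $\xi\ge0$ and maximizes $\eta$. The middle level chooses $\eta\in[0,\xi]$ and minimizes $z$. The last level solves

$$\max_{y,z}\{z:\ z\le y+\eta,\ \ z\le\tfrac12+\xi-\eta,\ \ y\le\tfrac34,\ \ y\in\mathbb Z\}.$$

The middle level always chooses $\eta=0$, so the optimal value is 0. In the continuous counterpart it always chooses $\eta=\xi$, so that problem is unbounded.

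This failure is isolated. To show this, we add a multiple of the leader's objective to that of the next level, a device used for tie-breaking in [21].

**Theorem 14** *Consider a trilevel problem without linking constraints and with $Q\ne\emptyset$. For $\varepsilon\in\mathbb Q$, replace $f_2$ by $f_2+\varepsilon f_3$. Among the values of $\varepsilon$ for which the problem is well-posed, there is at most one for which exactly one of the problem and its continuous counterpart is unbounded.*

*Proof* We may assume that $\Gamma\neq\emptyset$. Consider the nonempty sets $\Gamma(u)$ and $\bar\Gamma(u)$, where $u$ is a decision of the leader. By Lemma 11, $f_2+\varepsilon f_3$ is bounded below on all of them or on none. In the second case both problems are infeasible, so we discard such values of $\varepsilon$.

Let $\varepsilon<\varepsilon'$ be two remaining values for which the problem is well-posed. It suffices to show that if either problem is unbounded at $\varepsilon$, then both are unbounded at $\varepsilon'$.

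Let $x$ be feasible for one of the two problems at $\varepsilon$. It minimizes $f_2+\varepsilon f_3$ over a set $A$ equal to $\Gamma(x^{>2})$ or $\bar\Gamma(x^{>2})$. Apply Lemma 11 with $\ell=3$ and then with $\ell=2$. Each of the two problems has a decision of the leader whose set $A'$ satisfies $d_H(A,A')\le\kappa+\kappa^2$.

Let $x'$ minimize $f_2+\varepsilon'f_3$ over $A'$. For a constant $K$ independent of $x$,

$$(f_2+\varepsilon f_3)^\top(x-x')\le K,\qquad (f_2+\varepsilon' f_3)^\top(x'-x)\le K.$$

Adding these inequalities gives

$$f_3^\top x'\le f_3^\top x+\frac{2K}{\varepsilon'-\varepsilon}.$$

The point $x'$ is feasible at $\varepsilon'$, so the claim follows by letting $f_3^\top x\to-\infty$. □

Well-posedness holds for every rational $\varepsilon$ if levels 1 and 2 are purely integer, since the objective values are then discrete. It also holds if level 1 is continuous, by Lemma 2(b) applied to the faces that form $\bar\Gamma$.

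### 3.3 Four or More Levels

With a fourth level, the leader can compensate for a perturbation of the objectives, and the effect of one integer variable persists.

**Theorem 15** *Fix $k\ge4$. From an instance of Succinct 1-QSAT, one can construct in polynomial time a rational $\varepsilon>0$ and a $k$-level problem with one integer variable and no linking constraints. After any change of at most $\varepsilon$ in each entry of $f_1,\dots,f_k$:*

*(a) the problem is feasible and well-posed;*

*(b) its continuous counterpart is feasible and bounded;*

*(c) the problem is unbounded if and only if the instance is a YES instance.*

*Proof* It suffices to treat $k=4$, since levels without variables can be added at the bottom. We use Section 2.3 with $h=1$, and put $K_0=6+\|e\|$.

- Level 4 chooses $t\ge1$, $\xi\in[0,t]$ and $\tau\in[-t,t]$. It minimizes $\frac t2+\eta-\nu$.
- Level 3 chooses $\nu\in[0,t]$ and a solution of (2) with $q\in\mathbb Z$ and $q,\sigma\le K_0t$. It minimizes $\eta+\frac\nu2$.
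- Level 2 chooses $\eta\in[0,t]$ and minimizes $z_0$.
- Level 1 chooses $z_0,\dots,z_m$ and maximizes their sum, subject to (3) and

$$z_0\le\sigma+M\sum_{b=1}^mz_b+\eta,\qquad z_0\le\tfrac12+t-\nu+\eta,\qquad z_0\le\tau+t-\eta.$$

The constraints of level 3 are satisfied by $q=0$, $\zeta_b=0$ and $\sigma=K_0t$. A claim that holds does so with some $q\le6t$. Hence level 3 can achieve $G=0$ whenever $V(\xi)=0$.

The feasible set of level 1 has a componentwise greatest point, which is the unique maximizer of every objective with positive coefficients. At this point,

$$z_0=\min\{g+\eta,\ \tau+t-\eta\},\qquad\text{where } g=\min\{G,\ \tfrac12+t-\nu\}\ge0.$$

With this response, the whole vector satisfies $\|x\|_1\le Kt$, for a number $K\ge1$ computable in polynomial time. Put $\varepsilon=1/(20K)$. The perturbation then changes each objective value by at most $t/20$.

Only $\eta$ and $z_0$ depend on the decision of level 2. Up to a positive factor and an additive constant, its perturbed objective is $z_0+\theta\eta$, where $|\theta|\le\frac14$ and $\theta$ depends only on the perturbation. With $\tau'=\tau+\theta t$, we have

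$$z_0+\theta\eta=\min\{g+(1+\theta)\eta,\ \ \tau'+(1-\theta)(t-\eta)\}.$$

Thus $\eta=0$ is optimal exactly when $g\le\tau'$, and $\eta=t$ is optimal exactly when $g\ge\tau'$. No other value is optimal. The feasible set of level 3 is therefore nonempty and compact, with or without integrality. This proves (a) and the feasibility in (b). We next prove (c).

*Proof of if.* By Lemma 7, there is $\xi$ with $V(\xi)=1$. By Lemma 8, $G\ge1$ for every choice of level 3. For any $t\ge\max\{1,\xi\}$, the leader can choose $\tau=\frac34-\theta t$, so that $\tau'=\frac34$.

The choice $\nu=t$ then yields $\eta=0$ and costs level 3 at most $\frac t2+\frac t{20}$. Every solution with $\eta=t$ costs at least $t-\frac t{20}$. So an optimal solution has $\eta=0$. This requires $g\le\frac34$, and hence $\nu\ge t-\frac14$. The leader's value is at most $-\frac t2+\frac14+\frac t{20}$, which tends to $-\infty$.

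*Proof of only if.* For a NO instance, level 3 can achieve $G=0$ for every $\xi$. If $\tau'<0$, then $\eta=t$, and the leader's value is at least $\frac t2-\frac t{20}>0$.

If $\tau'\ge0$, level 3 can obtain $G=\nu=\eta=0$ at cost at most $\frac t{20}$. Every optimal solution then has $\frac\nu2\le\frac t{10}$. The leader's value is at least $\frac t2-\frac t5-\frac t{20}>0$.

Finally, in the continuous counterpart, claim (A) holds with $q=\xi+\frac12$. So $G=0$ is achievable for every $\xi$, and the last argument proves the boundedness in (b). □

## 4 Conclusion

Table 1 summarises the complexity of deciding unboundedness.

**Table 1** Optimistic problems with a fixed number of levels. Each problem is complete for the class shown. The first column of results is from [6, 8].

| | No integer variables | One integer variable | Any number |
|---|---|---|---|
| $k=2$, no linking constraints | NP | NP | NP |
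| $k=2$, linking constraints allowed | NP | NP | $\Sigma_2^p$ |
| $k\ge3$, integer variables only at level $k$ | $\Sigma_{k-1}^p$ | $\Sigma_{k-1}^p$ | $\Sigma_{k-1}^p$ |
| $k\ge3$, lowest integer level $j<k$ | $\Sigma_{k-1}^p$ | $\Sigma^{\rm EXP}_{k-\max\{j,2\}}$ | $\Sigma^{\rm EXP}_{k-\max\{j,2\}}$ |

For optimistic bilevel problems without linking constraints, Theorem 12 has an immediate algorithmic use. After one mixed-integer feasibility test, either method of [6] decides unboundedness of the mixed-integer problem when applied to its continuous counterpart.

Two questions remain open. Theorem 15 gives NEXP-hardness under perturbed objectives, and it would be interesting to know whether this hardness rises through the exponential hierarchy as levels are added. A classification for general pessimistic problems with three or more levels is also still missing.
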